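# The Critical Penalty of EBIC-Robust under a Sparse Riesz Condition of Low Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** EBIC-Robust (EBIC$_\mathrm{R}$) is known to be consistent in sparse linear regression with $N$ measurements and $p=N^d$ predictors when it charges $2\lambda\ln p$ per variable with $\lambda>1$. That guarantee assumes that any $2K$ columns of the design are well conditioned, where $K$ bounds the size of the candidate models. We study the cost of weakening this assumption. Suppose that the noise is Gaussian, the signal-to-noise ratio is bounded below, the true model has fixed size $k_0$ and is well separated from all other models of at most that size, and any $r<2k_0$ columns are well conditioned. Put $q=k_0+1-\lfloor r/2\rfloor$. We prove that EBIC$_\mathrm{R}$ is consistent for $\lambda>q$, with no bound on the size of the candidates. We then construct designs showing that, in the worst case, this is optimal up to an absolute constant for every $k_0$ and $r$. It is exactly optimal for $r\le3$ and for $r\ge 2k_0-2$, and asymptotically optimal for large $k_0$ when $r/k_0$ tends to $0$ or $2$. The lower bounds also hold for the extended BIC.

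## I. Introduction

When predictors outnumber measurements, one response can have many sparse explanations, and a selection rule must be penalized enough to reject all the wrong ones. We ask how large that penalty must be when only small groups of predictors are known to be well conditioned.

We work with the linear model
$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N),\tag{1}$$
where $\mathbf A\in\mathbb R^{N\times p}$ is known, $\sigma^2$ is unknown, and $p=\lfloor N^d\rfloor$ for a fixed $d>0$. The support $\mathcal S$ of $\mathbf x$ has a fixed, unknown cardinality $k_0\ge1$.

The Bayesian information criterion (BIC) [2] tends to overfit in this setting. The extended BIC (EBIC) [3] and the extended Fisher information criterion [4] add a penalty proportional to $\ln p$. Gohain and Jansson [1] introduced EBIC$_\mathrm{R}$, which is scale invariant and is also consistent at high signal-to-noise ratio (SNR). They proved large-$N$ consistency among models of size at most $K$ when the tuning parameter satisfies $\zeta>1-1/(2d)$. Their assumption is a sparse Riesz condition [5] of order $2K$. They also describe a much weaker notion of identifiability, which involves only models of size at most $k_0$.

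Other work gives sufficient conditions as well. Luo and Chen [6] obtain the same threshold for EBIC when every misfitted candidate is separated from the true mean. Kim, Kwon and Choi [7] treat general penalties. Zhang, Liu and Yang [8] allow strong correlation, using a sufficiently large penalty and separation of the wrong models that the penalty does not already exclude. We know of no published result that describes how the *necessary* penalty depends on the order of the Riesz condition.

In this paper we show that, under identifiability and a Riesz condition of order $r<2k_0$, the usual penalty $2\ln p$ must in the worst case be multiplied by a factor of order $k_0+1-\lfloor r/2\rfloor$. We find the exact factor at both ends of the range of $r$. For $4\le r\le 2k_0-3$ we prove two-sided bounds, and the exact value remains open.

The upper bound counts approximate sparse representations of the mean, a list-size problem of the kind studied in [9]. The lower bounds require well-conditioned designs with many such representations. These are real analogues of the locally dense codes of [10]. Our constructions borrow Behrend's sphere argument [11], product-matrix regenerating codes [12] and subspace designs [13].

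Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean norm. For a support $\mathcal I$, $\boldsymbol\Pi_{\mathcal I}$ is the orthogonal projector onto the column span of $\mathbf A_{\mathcal I}$, and $\boldsymbol\Pi^\perp_{\mathcal I}=\mathbf I_N-\boldsymbol\Pi_{\mathcal I}$. We write
$$\mathbf u=\mathbf A\mathbf x,\quad R_{\mathcal I}=\|\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y\|^2,\quad R_0=\|\mathbf y\|^2,\quad \mathrm{SNR}=\frac{\|\mathbf u\|^2}{N\sigma^2}.$$
Standard basis vectors are denoted by $\mathbf f_i$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

## II. Background

### A. EBIC and EBIC$_\mathrm{R}$

For $k=|\mathcal I|$, the criterion of [1] can be written as
$$\mathrm{EBIC_R}(\mathcal I)=N\ln\frac{R_0}{N}-(N-k-2)\ln\frac{R_0}{R_{\mathcal I}}+kP_N,\tag{2}$$
where
$$P_N=\ln\frac N{2\pi}+2\zeta\ln p=(2\lambda+o(1))\ln p,\qquad \lambda=\zeta+\frac1{2d}.$$
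We use $\lambda>0$ as the tuning parameter, so the condition of [1] reads $\lambda>1$. Almost surely, $R_{\mathcal I}=0$ occurs only for $k\ge N$, and (2) is then read as $+\infty$. With $\Delta=k-k_0$,
$$\begin{aligned}D(\mathcal I)&:=\mathrm{EBIC_R}(\mathcal I)-\mathrm{EBIC_R}(\mathcal S)\\&=(N-k-2)\ln\frac{R_{\mathcal I}}{R_{\mathcal S}}+\Delta\Big(\ln\frac{R_0}{R_{\mathcal S}}+P_N\Big).\end{aligned}\tag{3}$$

The EBIC is $N\ln(R_{\mathcal I}/N)+k\ln N+2\gamma\ln\binom pk$. For this criterion we put $\lambda=\gamma+1/(2d)$.

### B. Identifiability and the Sparse Riesz Condition

Both criteria ignore the scale of the columns, so we give every column norm $\sqrt N$. A sequence of problems (1) is called *$r$-regular* if there is a $\delta\in(0,1]$ such that, for all large $N$, we have $\mathrm{SNR}\ge\delta$ and
$$\|\mathbf A\mathbf c\|\ge\delta\sqrt N\,\|\mathbf c\|\quad\text{for all $r$-sparse }\mathbf c,\tag{4}$$
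$$\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf u\|\ge\delta\|\mathbf u\|\quad\text{for all }\mathcal I\ne\mathcal S\text{ with }|\mathcal I|\le k_0.\tag{5}$$
Condition (4) is the sparse Riesz condition of order $r$. The matching upper eigenvalue bound is automatic for fixed $r$. Condition (5) is a quantitative form of the identifiability described in [1].

## III. The Critical Penalty

We call EBIC$_\mathrm{R}$ *consistent* if $\Pr\{D(\mathcal I)>0\text{ for all }\mathcal I\ne\mathcal S\}\to1$ as $N\to\infty$. Let $\lambda^*(k_0,r)$ be the infimum of those $\lambda_0>0$ such that every $\lambda>\lambda_0$ gives consistency on every $r$-regular sequence. All our bounds hold for every $d>0$, so we omit $d$ from the notation.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le r\le2k_0-1$ and $q=k_0+1-\lfloor r/2\rfloor$. Then:*

1. *$c\,q\le\lambda^*(k_0,r)\le q$.*
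2. *$\lambda^*(k_0,r)=q$ if $r\le3$ or $r\ge2k_0-2$.*
3. *$\lambda^*(k_0,r)\ge\max\big\{k_0+2-r,\ q\big(1-C\sqrt{q/(k_0+1)}\big)\big\}$. In particular, $\lambda^*/q\to1$ if $k_0\to\infty$ and $r/k_0$ tends to $0$ or $2$.*

*The same statements hold if the candidates are restricted to size at most $K$, for any $K\ge k_0+1$.*

Section IV proves the upper bound. Section V reduces the lower bounds to a counting problem in abelian groups, and Section VI supplies the constructions.

## IV. Consistency of EBIC$_\mathrm{R}$ above the Critical Penalty

**Theorem 2.** *Let $1\le r\le2k_0$ and $\lambda>q=k_0+1-\lfloor r/2\rfloor$. Then EBIC$_\mathrm{R}$, minimized over all subsets, is consistent on every $r$-regular sequence.*

*Proof.* Take $N$ large. If $k\ge N-2$, then (2) gives $D(\mathcal I)\ge\Delta P_N>0$.

Next let $k_0<k\le N-3$. Choose a subspace $V$ of dimension $k+1$ that contains $\mathbf u$ and the columns of $\mathbf A_{\mathcal I}$. Then
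$$\frac{R_{\mathcal I}}{R_{\mathcal S}}\ge Y:=\frac{\|\boldsymbol\Pi_V^\perp\mathbf e\|^2}{\|\mathbf e\|^2}\sim\mathrm{Beta}\Big(\alpha,\frac{k+1}2\Big),\qquad\alpha=\frac{N-k-1}2.$$
By (3), $D(\mathcal I)\le0$ implies $2\alpha\ln(1/Y)\ge\Delta P_N$. Raising the second beta parameter to $k+1$ makes $Y$ stochastically smaller. Hence, for $0<\theta<1$,
$$\mathbb E\,Y^{-\theta\alpha}\le\prod_{i=0}^{k}\frac{\alpha+i}{(1-\theta)\alpha+i}\le(1-\theta)^{-(k_0+2)\Delta}.$$
Fix $\theta$ and $\lambda_1$ with $q<\lambda_1<\theta\lambda$. For large $N$, Markov's inequality gives, uniformly in $\mathcal I$,
$$\Pr\{D(\mathcal I)\le0\}\le p^{-\lambda_1\Delta}.\tag{6}$$

Fix an integer $\Delta_0\ge k_0/(\lambda_1-1)$ and put $K_0=k_0+\Delta_0$. Choose $\eta\in(0,\delta)$ so that Lemma 1 of Appendix A holds for all $k_0<k\le K_0$. Call $\mathcal I$ *near* if $\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf u\|\le\eta\|\mathbf u\|$, and *far* otherwise.

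*(a) Large models.* By (6), the probability that some model with $k>K_0$ has $D(\mathcal I)\le0$ is at most $\sum_{\Delta>\Delta_0}p^{k_0-(\lambda_1-1)\Delta}$, which tends to zero.

*(b) Near models with $k\le K_0$.* By (5), a near model other than $\mathcal S$ has $\Delta\ge1$. By Lemma 1, there are $O(p^{\Delta+q-1})=O(p^{q\Delta})$ near models of size $k_0+\Delta$. Since $q<\lambda_1$, (6) and the union bound dispose of them.

*(c) Far models with $k\le K_0$.* Put $\mathbf u_{\mathcal I}=\boldsymbol\Pi^\perp_{\mathcal I}\mathbf u$, so that
$$R_{\mathcal I}=\|\mathbf u_{\mathcal I}\|^2+2\mathbf u_{\mathcal I}^T\mathbf e+\|\mathbf e\|^2-\|\boldsymbol\Pi_{\mathcal I}\mathbf e\|^2.$$
There are $O(p^{K_0})$ such models. By Gaussian and chi-square tail bounds, with probability tending to one they all satisfy
$$|\mathbf u_{\mathcal I}^T\mathbf e|=O\big(\sigma\|\mathbf u_{\mathcal I}\|\sqrt{\ln p}\big),\qquad\|\boldsymbol\Pi_{\mathcal I}\mathbf e\|^2=O(\sigma^2\ln p).$$
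Moreover, $\|\mathbf u_{\mathcal I}\|^2\ge\eta^2\|\mathbf u\|^2\ge\eta^2\delta N\sigma^2$. Thus, with probability tending to one,
$$R_{\mathcal I}\ge R_{\mathcal S}+\tfrac12\eta^2\|\mathbf u\|^2,\quad R_0\le R_{\mathcal S}+2\|\mathbf u\|^2,\quad X:=\frac{2\|\mathbf u\|^2}{R_{\mathcal S}}\ge\delta.$$
By concavity, $\ln(1+\eta^2X/4)\ge(\eta^2/4)\ln(1+X)$. Therefore all these models satisfy
$$D(\mathcal I)\ge\Big[\frac{\eta^2}4(N-K_0-2)-k_0\Big]\ln(1+X)-k_0P_N>0.\qquad\blacksquare$$

## V. Inconsistency below the Critical Penalty

From now on, $m=k_0+1$ and $1\le r\le 2k_0-1=2m-3$.

An *$(r,H)$-system of size $n$* consists of disjoint sets $\Omega_1,\dots,\Omega_m$ with at most $n$ elements each, a map $\varphi$ from their union into an abelian group, and a set $\mathcal R\subseteq\Omega_1\times\dots\times\Omega_m$. We require two properties:

- $\sum_zc_z\varphi(z)\ne0$ for every nonzero $r$-sparse integer vector $\mathbf c$ with entries in $[-H,H]$.
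- $\varphi(z_1)+\dots+\varphi(z_m)$ takes the same value for all $(z_1,\dots,z_m)\in\mathcal R$.

The elements of $\Omega_i$ are said to have *type* $i$. An exponent $a$ is *attainable* if, for every $H$ and $\varepsilon>0$ and all large $n$, there is such a system with $|\mathcal R|\ge n^{a-\varepsilon}$.

**Theorem 3.** *Let $a$ be attainable and $0<\lambda<a$. There is an $r$-regular sequence with $\sigma=1$ and $\mathbf x_{\mathcal S}=(1,\dots,1)^T$ that has the following properties.*

1. *With probability tending to one, some model of size $k_0+1$, disjoint from $\mathcal S$, has a smaller EBIC$_\mathrm{R}$ score than $\mathcal S$. The same holds for EBIC.*
2. *The law of $\mathbf y$ is within $o(1)$ in total variation of a mixture of laws $\mathcal N(\mathbf A\mathbf x',\mathbf I_N)$. Each $\mathbf x'$ has $k_0+1$ nonzero entries, all outside $\mathcal S$, and satisfies $\|\boldsymbol\Pi_{\mathcal S}^\perp\mathbf A\mathbf x'\|^2\ge2\lambda\ln p$.*

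By the second property, any selector that returns $\mathcal S$ with probability tending to one also returns $\mathcal S$ with probability tending to one under the mixture. The obstruction is therefore not specific to EBIC$_\mathrm{R}$.

*Proof.* Fix $\lambda'\in(\lambda,a)$ and a small $\varepsilon>0$, and put $n=\lfloor p/(2m)\rfloor$. By Lemma 2 of Appendix B, we may take a system whose elements are real vectors $\mathbf w_z$ of dimension $O(\ln n)$, with
$$\|\mathbf w_z\|\le1,\qquad|\mathcal R|\ge n^{a-\varepsilon},\qquad\Big\|\sum_z c_z\mathbf w_z\Big\|\ge\delta_0\|\mathbf c\|$$
for all real $r$-sparse $\mathbf c$. Here $\delta_0\in(0,1]$ does not depend on $n$.

*(a) Passing to a regular tree.* Group the prefixes of length $m-1$ in $\mathcal R$ by the dyadic interval $[2^s,2^{s+1})$ that contains their number of extensions. Keep the group accounting for the most tuples, and keep exactly $2^s$ extensions of each of its prefixes. Repeat this on the set of retained prefixes, and continue down to length zero.

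The result is a tree whose leaves lie in $\mathcal R$. Every node at depth $i-1$ has the same number $n_i\le n$ of children, and
$$\prod_i n_i\ge\frac{|\mathcal R|}{(2+2\log_2n)^m}.$$
Put $t_i=\sqrt{2(1-\varepsilon)\ln n_i}$ if $n_i\ge n^\varepsilon$, and $t_i=0$ otherwise. For $\varepsilon$ small enough and $N$ large,
$$2\lambda'\ln p\le t^2:=\sum_it_i^2=O(\ln p).\tag{7}$$

*(b) The design.* The columns in $\mathcal S$ are $\sqrt N\mathbf f_1,\dots,\sqrt N\mathbf f_{k_0}$. Put $\mathbf v=\mathbf u/\|\mathbf u\|$.

For $z\in\Omega_i$, form the vector $(\mathbf f_i,\mathbf w_z)$, where now $\mathbf f_i\in\mathbb R^m$. Along every tuple of $\mathcal R$ these vectors have the same sum $\mathbf s$. The first $m$ coordinates of $\mathbf s$ equal one, and $\sqrt m\le\|\mathbf s\|\le2m$. Divide all the vectors by $\|\mathbf s\|$. Then embed them isometrically in $\mathbb R^N$ so that $\mathbf s/\|\mathbf s\|$ maps to $\mathbf v$ and $\mathbf s^\perp$ maps into the orthogonal complement of the columns in $\mathcal S$.

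Call the images $\mathbf b_z$. With $\delta_1=\delta_0/(2m)$,
$$\Big\|\sum_z c_z\mathbf b_z\Big\|\ge\delta_1\|\mathbf c\|\quad\text{for $r$-sparse }\mathbf c,\tag{8}$$
$$\Big\|\tau\mathbf v+\sum_z c_z\mathbf b_z\Big\|\ge\delta_1|\tau|\quad\text{for $k_0$-sparse }\mathbf c\text{ and }\tau\in\mathbb R.\tag{9}$$
To see (9), note that a $k_0$-sparse $\mathbf c$ misses some type, and read off the coordinate of that type.

Choose subspaces $W_0,\dots,W_m$ of dimension $\lfloor N/(m+2)\rfloor$, orthogonal to each other and to all vectors introduced so far. Each contains $p$ unit vectors whose pairwise inner products are at most $\mu=O(\sqrt{\ln N/N})$ in absolute value. This follows from Hoeffding's inequality for random sign vectors. Assign distinct such vectors $\mathbf g_z\in W_i$ to the elements $z\in\Omega_i$.

The column indexed by $z\in\Omega_i$ is
$$\mathbf b_z+\frac{t_i}{\|\mathbf u\|}\,\mathbf g_z,\tag{10}$$
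rescaled to norm $\sqrt N$. The remaining columns are $\sqrt N$ times distinct vectors of the family in $W_0$.

*(c) Regularity.* The SNR equals $k_0$. The columns in $W_0$ satisfy (4) among themselves and are orthogonal to all other columns, so we may disregard them. The vectors (10) have norms between $1/(2m)$ and $2$, so rescaling affects only constants. Projecting out $W_1,\dots,W_m$ cannot increase a norm. It therefore suffices to check the two conditions for the vectors $\mathbf f_1,\dots,\mathbf f_{k_0}$ and $\mathbf b_z$.

Write a combination of $\mathbf f_1,\dots,\mathbf f_{k_0}$ as $\boldsymbol\alpha=\tau\mathbf v+\boldsymbol\alpha_\perp$, with $\boldsymbol\alpha_\perp\perp\mathbf v$. Then
$$E^2:=\Big\|\boldsymbol\alpha+\sum_z c_z\mathbf b_z\Big\|^2=\|\boldsymbol\alpha_\perp\|^2+\Big\|\tau\mathbf v+\sum_z c_z\mathbf b_z\Big\|^2.$$
Suppose that at most $r$ coefficients are nonzero in total.

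- If one of the $k_0$ coefficients of $\boldsymbol\alpha$ vanishes, then $|\tau|\le\sqrt{k_0}\,\|\boldsymbol\alpha_\perp\|$.
- Otherwise $\mathbf c$ is $k_0$-sparse, and (9) gives $|\tau|\le E/\delta_1$.

In both cases $\|\boldsymbol\alpha\|=O(E)$, and then (8) gives $\|\mathbf c\|=O(E)$. This proves (4).

A model $\mathcal I\ne\mathcal S$ of size at most $k_0$ misses an element of $\mathcal S$. Its squared distance from $\mathbf v$ is therefore at least $\min_\tau\{\tau^2/k_0+\delta_1^2(1-\tau)^2\}>0$. This proves (5).

*(d) Indistinguishability.* For a leaf $\mathbf z=(z_1,\dots,z_m)$, let $\mathcal I_{\mathbf z}$ be the corresponding set of columns. Summing (10) shows that their span contains
$$\mathbf u+\boldsymbol\xi_{\mathbf z},\qquad\boldsymbol\xi_{\mathbf z}=\sum_it_i\mathbf g_{z_i}.$$
The vector $\boldsymbol\xi_{\mathbf z}$ has norm $t$ and is orthogonal to the columns in $\mathcal S$. Let $\mathbb P=\mathcal N(\mathbf u,\mathbf I_N)$, and let $\mathbb Q$ be the uniform mixture of $\mathcal N(\mathbf u+\boldsymbol\xi_{\mathbf z},\mathbf I_N)$ over the leaves.

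We use a truncated second moment argument, a standard device in minimax testing [14], at each level of the tree. For a node $\nu$ at depth $i-1$, put
$$\Lambda_\nu=\frac1{n_i}\sum_{z\text{ child of }\nu}\exp\big(t_i\mathbf g_z^T\mathbf e-t_i^2/2\big).$$
If $t_i=0$, then $\Lambda_\nu=1$. Otherwise, let $\tilde\Lambda_\nu$ retain only the terms with $\mathbf g_z^T\mathbf e\le t_i+\sqrt{t_i}$. With $\Phi$ the standard normal distribution function,
$$\mathbb E\tilde\Lambda_\nu=\Phi(\sqrt{t_i})\to1,\qquad\mathbb E\tilde\Lambda_\nu^2\le e^{\mu t_i^2}+n_i^{-1}e^{t_i^2/2+t_i^{3/2}}\to1.$$
Since $\tilde\Lambda_\nu\le\Lambda_\nu$ and $\mathbb E\Lambda_\nu=1$, it follows that $\mathbb E|\Lambda_\nu-1|\to0$ uniformly in $\nu$.

Give each node the weight obtained by multiplying the exponential factors along its path. Let $L_i$ be the average weight at depth $i$, so that $L_0=1$ and $L_m=d\mathbb Q/d\mathbb P$. The weight of $\nu$ has mean one. It is independent of $\Lambda_\nu$ because the spaces $W_i$ are orthogonal. Hence
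$$\mathbb E|L_i-L_{i-1}|\le\max_\nu\mathbb E|\Lambda_\nu-1|\to0.$$
Thus $\mathbb E|L_m-1|\to0$, which together with (7) proves the second assertion.

*(e) Failure of the criteria.* Under $\mathbb Q$, given the leaf $\mathbf z$, write $\mathbf y=\mathbf u+\boldsymbol\xi_{\mathbf z}+\mathbf e$. Uniformly in $\mathbf z$,
$$R_{\mathcal I_{\mathbf z}}\le\|\mathbf e\|^2,\qquad R_{\mathcal S}=\|\mathbf e\|^2+t^2+O_P(t),\qquad\ln(R_0/R_{\mathcal S})=O_P(1).$$
Since $\|\mathbf e\|^2/N\to1$ in probability, (3) and (7) give
$$D(\mathcal I_{\mathbf z})\le-2\big(\lambda'-\lambda+o_P(1)\big)\ln p.$$
The same bound holds for the difference of EBIC scores. So the event that some $\mathcal I_{\mathbf z}$ beats $\mathcal S$ has $\mathbb Q$-probability tending to one. By part (d), its $\mathbb P$-probability also tends to one. $\blacksquare$

## VI. Construction of the Designs

**Theorem 4.** *Let $1\le r\le2m-3$ and $q=m-\lfloor r/2\rfloor$. The following exponents are attainable:*

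- *(A) $m-r+1$;*
- *(B) $m-1$, if $r=3$;*
- *(C) $2$;*
- *(D) $q(1-C\sqrt{q/m})$, where $C\ge1$ is an absolute constant.*

The next four subsections prove these in turn. We use two observations. A system of order $r$ is also a system of every smaller order. If $\ell>H$ is prime, then linear independence of any $r$ of the vectors $\varphi(z)$ over $\mathbb F_\ell$ gives the first defining property of a system.

### A. Greedy Construction

As in the Varshamov bound, choose $mn$ vectors in $\mathbb F_\ell^B$ one at a time, each outside the span of any $r-1$ earlier ones. This is possible once $\ell^B>(mn\ell)^{r-1}$, so we may take $\ell^B=O(n^{r-1})$. Divide the vectors into $m$ types of size $n$. Among the $n^m$ tuples, at least $n^m/\ell^B$ have a common sum.

### B. Order Three

We follow Behrend [11]. Fix a large integer $D$ and put $M=\lfloor n^{1/D}\rfloor$. Some sphere contains at least $M^{D-2}/D$ points of $\{1,\dots,M\}^D$. Divide these points as evenly as possible into $m$ types and set $\varphi(\mathbf z)=(1,\mathbf z)$.

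Three distinct points on a sphere are affinely independent. The sums of tuples take at most $(mM)^D$ values. Hence some sum is shared by at least a constant times $n^{m-1-2m/D}$ tuples, and $D$ is arbitrary.

### C. Order $2m-3$

The case $m=2$ follows from (A), so let $m\ge3$. Fix a large $D$ and put $M=\lfloor n^{1/D}/(m+1)\rfloor$. Consider the progressions
$$\mathbf z_i=\mathbf a+i\mathbf a',\qquad i=1,\dots,m,\qquad\mathbf a,\mathbf a'\in\{1,\dots,M\}^D.$$
The list $(\|\mathbf z_i\|^2)_{i\le m}$ takes $O(M^{2m})$ values. Keep the progressions with its most frequent value. Their number is at least a constant times $n^{2-2m/D}$. They form $\mathcal R$, and $\Omega_i$ consists of the points $(i,\mathbf z_i)\in\mathbb Z^{1+D}$ that occur in them.

Let $\mathbf V(i,\mathbf z)$ list all monomials of degree at most $m-2$ in the coordinates of $(i,\mathbf z)$. Define
$$\varphi(i,\mathbf z)=\Big(\mathbf f_i,\ (-1)^i\binom{m-1}{i-1}\mathbf V(i,\mathbf z)\Big).$$
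A finite difference of order $m-1$ annihilates polynomials of degree at most $m-2$. So every progression has sum $(\mathbf f_1+\dots+\mathbf f_m,\mathbf 0)$.

Suppose that a nontrivial real linear dependence has support $X$ with $|X|\le2m-3$. By Lemma 3 of Appendix C, applied with degree $m-2$, the set $X$ is collinear and has at least three points. The first component of $\varphi$ forces $X$ to contain two points of the same type $i$. The line through them has first coordinate $i$, so $X\subseteq\Omega_i$. This puts three collinear points on a sphere, which is impossible.

### D. General Order

The construction has three steps. An algebraic map produces many tuples with a common sum. We then show that it has few short dependences. Finally, a few random coordinates remove those dependences.

*(a) The matrices.* Put $T=\lceil\sqrt{qm}\rceil$, so that $q\le T\le2\sqrt{qm}$. Fix a prime $\ell>\max(H,2^{m+2})$, and let $b\ge2r$ be large. There are matrices $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_m\in\mathbb F_\ell^{Tb\times b}$ with two properties.

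- (P1) For any $q$ distinct indices, the top $qb$ rows of $[\boldsymbol\Psi_{i_1},\dots,\boldsymbol\Psi_{i_q}]$ form an invertible matrix.
- (P2) Every subspace $U\subseteq\mathbb F_\ell^{Tb}$ of dimension at most $r$ satisfies $\sum_j\dim(U\cap\ker\boldsymbol\Psi_j^{\mathsf T})\le2T\dim U$.

Property (P2) says that the kernels form a subspace design [13].

To obtain the matrices, choose them independently and uniformly. Then (P1) fails with probability at most $2^m/(\ell-1)\le1/4$. For a fixed $U$ of dimension $s\le r$,
$$\Pr\{\dim(U\cap\ker\boldsymbol\Psi_j^{\mathsf T})\ge e_j\}\le\ell^{(s-b)e_j}\le\ell^{-be_j/2}.$$
There are at most $\ell^{Tbs}$ such subspaces. A union bound over $s$, $U$ and the lists $(e_j)$ with $\sum_j e_j\ge2Ts+1$ shows that (P2) fails with probability at most $r(r+1)^m\ell^{-b/2}$. This tends to zero as $b\to\infty$.

On matrices $\mathbf G\in\mathbb F_\ell^{Tb\times b}$, define $\pi_j(\mathbf G)=\boldsymbol\Psi_j^{\mathsf T}\mathbf G$. These maps inherit (P2):
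$$\sum_j\dim(U\cap\ker\pi_j)\le2T\dim U\qquad\text{if }\dim U\le r.\tag{11}$$
Indeed, for a space $U$ of matrices, let $U^{(s)}$ consist of the $s$th columns of those members whose first $s-1$ columns vanish. Then $\dim U=\sum_s\dim U^{(s)}$ and $(U\cap\ker\pi_j)^{(s)}\subseteq U^{(s)}\cap\ker\boldsymbol\Psi_j^{\mathsf T}$. Summing (P2) over $s$ gives (11).

*(b) The tuples.* We use a block form of the product-matrix code [12]. Let $\mathcal M$ be the space of symmetric $Tb\times Tb$ matrices
$$\mathbf M=\begin{bmatrix}\mathbf M_1&\mathbf M_2\\\mathbf M_2^{\mathsf T}&\mathbf 0\end{bmatrix},\qquad\mathbf M_1\in\mathbb F_\ell^{qb\times qb}.$$
Its dimension is at least $(qT-q^2/2)b^2$. If $\mathbf M\boldsymbol\Psi_i=\mathbf 0$ for $q$ indices $i$, then $\mathbf M=\mathbf 0$. Indeed, by (P1), the lower block row gives $\mathbf M_2=\mathbf 0$, and the upper one then gives $\mathbf M_1=\mathbf 0$.

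Let $\Omega_i=\{i\}\times\mathbb F_\ell^{Tb\times b}$ and $n=\ell^{Tb^2}$. The linear space
$$\mathcal C=\{(\mathbf M\boldsymbol\Psi_1,\dots,\mathbf M\boldsymbol\Psi_m):\mathbf M\in\mathcal M\}$$
has at least $n^{q-q^2/(2T)}$ elements. Define $\varphi_0(i,\mathbf G)$ by three components:

1. the vector $\mathbf f_i\in\mathbb F_\ell^m$;
2. the class modulo $\mathcal C$ of $(\mathbf 0,\dots,\mathbf G,\dots,\mathbf 0)$, with $\mathbf G$ in position $i$;
3. the element $\sum_{j>i}[i,j,\pi_j(\mathbf G)]-\sum_{j<i}[j,i,\pi_j(\mathbf G)^{\mathsf T}]$ of the $\mathbb F_\ell$-vector space that has the bracketed symbols as a basis.

Sum $\varphi_0$ over a tuple of $\mathcal C$. The first component is $\mathbf f_1+\dots+\mathbf f_m$ and the second is zero. The third is also zero, because the symmetry of $\mathbf M$ gives $\pi_j(\mathbf M\boldsymbol\Psi_i)=\pi_i(\mathbf M\boldsymbol\Psi_j)^{\mathsf T}$.

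*(c) Counting short dependences.* Let $\mathbf c$ be a nonzero $r$-sparse vector over $\mathbb F_\ell$ with $\sum c_{i,\mathbf G}\,\varphi_0(i,\mathbf G)=0$. Put $X_i=\{\mathbf G:c_{i,\mathbf G}\ne0\}$.

The first component gives $\sum_{\mathbf G}c_{i,\mathbf G}=0$. So every nonempty $X_i$ has at least two elements, and at least $m-\lfloor r/2\rfloor=q$ of the sets $X_i$ are empty.

The second component shows that $(\sum_{\mathbf G}c_{i,\mathbf G}\mathbf G)_{i\le m}$ belongs to $\mathcal C$. This tuple vanishes in $q$ positions, so it vanishes in all of them. That excludes $|X_i|=2$. Every nonempty $X_i$ therefore has at least three elements, and at least $m-r/3\ge m/3$ of the sets are empty.

Suppose that $X_i$ is nonempty and $X_j$ is empty. In the third component, only type $i$ contributes to the symbols of the pair $\{i,j\}$. Hence every element of $X_i$ has the same image under $\pi_j$ as some other element of $X_i$.

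By (11), Lemma 4 of Appendix D applies with $\kappa=2T$ and $\alpha=m/(6T)$. It shows that affine bases of the sets $X_i$ together contain at most
$$\beta:=C_3(6T/m)^3\,r\le C'q\sqrt{q/m}$$
points, where $C'$ is absolute. The vector $\mathbf c$ is determined by these bases, the affine coordinates of the other points, and its nonzero values. Apart from the basis points, the number of choices is bounded in terms of $\ell$ and $m$. So there are only $O(n^\beta)$ such vectors $\mathbf c$.

*(d) Removing the dependences.* Choose $B$ so that $\ell^B$ exceeds their number and $\ell^B=O(n^\beta)$. Append an independent uniform element of $\mathbb F_\ell^B$ to each $\varphi_0(i,\mathbf G)$. Each dependence survives with probability $\ell^{-B}$, so for some outcome none survives. Call the resulting map $\varphi$.

At least $|\mathcal C|/\ell^B$ tuples of $\mathcal C$ still have a common sum. Their exponent is at least
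$$q-\frac{q^2}{2T}-\beta\ge q\big(1-C\sqrt{q/m}\big).$$
The logarithms of consecutive sizes $\ell^{Tb^2}$ have ratio tending to one, so the exponent is attainable for all large $n$. This proves Theorem 4. $\blacksquare$

### E. Proof of Theorem 1

Theorem 2 gives $\lambda^*\le q$. By Theorem 3, $\lambda^*$ is at least every attainable exponent. Part 3 thus follows from (A) and (D). Part 2 follows from (A) for $r\le2$, from (B) for $r=3$, and from (C) for $r\ge2k_0-2$, where $q=2$.

For part 1, put $q_0=\lfloor m/(4C^2)\rfloor$ and note that $q\le m$.

- If $q\le q_0$, then (D) gives $\lambda^*\ge q/2$.
- If $q>q_0\ge2$, apply (D) at the larger order $2(m-q_0)+1$. This gives $\lambda^*\ge q_0/2\ge q/(16C^2)$.
- If $q_0<2$, then $q<8C^2$, and (C) gives $\lambda^*\ge2\ge q/(4C^2)$.

The lower bounds use only competitors of size $k_0+1$, which proves the last statement. $\blacksquare$

### F. Discussion on the Hyperparameter $\zeta$

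The critical value of $\zeta$ is $\lambda^*-1/(2d)$. The choice $\zeta=1$ made in the experiments of [1] corresponds to $\lambda<2$ whenever $d>1/2$. For such $d$, it fails on some $r$-regular sequence for every $r<2k_0$. For the values $k_0=5$ and $d=1.1$ used there, the thresholds are as follows.

| Order of the Riesz condition | Threshold for $\zeta$ |
|---|---|
| $2K$ (sufficient condition of [1]) | $0.55$ |
| $8$ or $9$ | $1.55$ |
| $2$ or $3$ | $4.55$ |
| $1$ (identifiability alone) | $5.55$ |

These are asymptotic worst-case statements. The constant $\delta$ of our designs is independent of $N$, but it depends on $k_0$ and $\lambda$ and may be very small. We make no claim about typical designs or moderate sample sizes.

The remaining gap is related to an open problem on codes of fixed distance. Suppose that, over arbitrarily large prime fields $\mathbb F_\ell$, there are linear codes of every large length $n$ with distance $r+1$ and redundancy $(\rho+o(1))\log_\ell n$. Using their parity-check columns in Section VI-A gives $\lambda^*\ge k_0+1-\rho$. The Hamming value $\rho=\lfloor r/2\rfloor$ would close the gap. For $r\ge2$, the linear codes of Yekhanin and Dumer [18] give $\rho=r-2+1/(r-1)$. Yekhanin [19] recently reached $r-2$ for $r\ge3$ with nonlinear codes, which we have not transferred to the present setting.

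## VII. Conclusion

We have quantified the penalty that EBIC$_\mathrm{R}$ needs when a true model of fixed size is identifiable but the sparse Riesz condition holds only to order $r<2k_0$. In the worst case, the usual charge of $2\ln p$ per variable must be multiplied by a factor of order $k_0+1-\lfloor r/2\rfloor$. This factor is exact for $r\le3$ and $r\ge2k_0-2$, which covers all such orders when $k_0\le3$. Whether it is exact for all $r$ remains open.

## Appendix A: Counting Approximate Representations

**Lemma 1.** *Assume (4) and (5) with $r\le2k_0$, and let $h=\lfloor r/2\rfloor$ and $k>k_0$. There are $\eta>0$ and $C_k$, depending only on $k$ and $\delta$, such that at most $C_kp^{k-h}$ models of size $k$ satisfy $\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf u\|\le\eta\|\mathbf u\|$.*

*Proof.* The case $h=0$ is trivial. Otherwise, put $\bar{\mathbf A}=\mathbf A/\sqrt N$, $\mathbf v=\mathbf u/\|\mathbf u\|$, $\tau=\delta^2/(16k)$ and $\eta=\delta\tau/(2k+6)$. For each model in question, rescaling its best approximation to $\mathbf v$ gives $c_0>0$ and $\mathbf c$ supported in $\mathcal I$ with
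$$\|c_0\mathbf v-\bar{\mathbf A}\mathbf c\|\le\eta,\qquad\max(c_0,\|\mathbf c\|)=1.$$

We claim that at least $h$ entries of $\mathbf c$ have magnitude at least $\tau$. If not, let $\mathbf c'$ keep only such entries. Then $\|c_0\mathbf v-\bar{\mathbf A}\mathbf c'\|\le\eta+k\tau\le\delta^2/8$. Since $\mathbf c'$ has fewer than $k_0$ nonzero entries, (5) gives $c_0\le\delta/8$. Hence $\|\mathbf c\|=1$, $\|\mathbf c'\|\ge15/16$ and $\|\bar{\mathbf A}\mathbf c'\|\le\delta/4$. This contradicts (4).

Let $\mathcal H\subset\mathcal I$ index $h$ such entries. Partition $[-1,1]$ into $\lceil 2/\eta\rceil$ intervals of length at most $\eta$. Label $\mathcal I$ by the set $\mathcal I\setminus\mathcal H$ and by the intervals containing $c_0$ and the $c_i$ with $i\in\mathcal I\setminus\mathcal H$. There are at most $C_kp^{k-h}$ labels.

If two models have the same label, subtracting their approximations gives
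$$\|\bar{\mathbf A}_{\mathcal H}\mathbf c_{\mathcal H}-\bar{\mathbf A}_{\tilde{\mathcal H}}\tilde{\mathbf c}_{\tilde{\mathcal H}}\|\le(k+3)\eta=\delta\tau/2.$$
If $\mathcal H\ne\tilde{\mathcal H}$, the left side is at least $\delta\tau$ by (4), since $2h\le r$. So the label determines the model. $\blacksquare$

## Appendix B: From Abelian Groups to Well-Conditioned Vectors

**Lemma 2.** *Let $a$ be attainable and $\varepsilon>0$. There is a $\delta_0\in(0,1]$ such that, for all large $n$, there is a system of size $n$ with $|\mathcal R|\ge n^{a-\varepsilon}$ whose elements are vectors $\mathbf w_z\in\mathbb R^D$, $D=O(\ln n)$, satisfying $\|\mathbf w_z\|\le1$ and $\|\sum_z c_z\mathbf w_z\|\ge\delta_0\|\mathbf c\|$ for all real $r$-sparse $\mathbf c$.*

*Proof.* Fix an integer $B\ge64$ with $8r\ln m/\ln B<\varepsilon/2$. There is an $H$ with the following property. If $s\le r$ and a probability measure on $(\mathbb R/\mathbb Z)^s$ has vanishing Fourier coefficients at all nonzero frequencies in $[-H,H]^s$, then it gives mass at most $2B^{-s}$ to each grid cell of side $1/B$. Otherwise, a sequence of counterexamples with $H\to\infty$ would converge weakly to Lebesgue measure, a contradiction.

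Take an $(r,H)$-system with $|\mathcal R|\ge n^{a-\varepsilon/2}$. We may assume that its group is finitely generated. Let $\chi$ be a Haar-random homomorphism from this group to $\mathbb R/\mathbb Z$, identified with $[0,1)$. For distinct $z_1,\dots,z_s$ with $s\le r$, the law of $(\chi(\varphi(z_i)))_{i\le s}$ has the Fourier property above. A proper subspace of $\mathbb R^s$ contains at most $B^{s-1}$ points of $\{0,\dots,B-1\}^s$. It therefore contains the vector $(\lfloor B\chi(\varphi(z_i))\rfloor)_{i\le s}$ with probability at most $2/B$.

Take $D=\lfloor4r\log_B(mn)+4r^2\rfloor+1$ independent copies $\chi_1,\dots,\chi_D$ and set
$$\tilde{\mathbf w}_z=\big(\lfloor B\chi_j(\varphi(z))\rfloor\big)_{j\le D}.$$
Call a set $\{z_1,\dots,z_s\}$ bad if some $\lceil D/2\rceil$ rows of $[\tilde{\mathbf w}_{z_1},\dots,\tilde{\mathbf w}_{z_s}]$ fail to span $\mathbb R^s$. Grid points span at most $B^{r^2}$ different subspaces. So a given set is bad with probability at most
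$$B^{r^2}2^D(2/B)^{D/2}\le B^{r^2-D/4}<(mn)^{-r}.$$
Fix an outcome for which no set of size at most $r$ is bad.

From each of these $D\times s$ matrices we can successively extract at least $D/(2s)$ nonsingular $s\times s$ submatrices with disjoint rows. Each has a nonzero integer determinant and operator norm at most $rB$. Its smallest singular value is thus at least $(rB)^{1-r}$. Hence the vectors $\mathbf w_z=\tilde{\mathbf w}_z/(B\sqrt D)$ satisfy the required inequalities with $\delta_0=(rB)^{1-r}/(B\sqrt{2r})$.

On $\mathcal R$, the real number $\sum_i\chi_j(\varphi(z_i))$ is fixed modulo one, so it takes at most $m$ values. Each of them allows at most $m$ values of $\sum_i\lfloor B\chi_j(\varphi(z_i))\rfloor$. Thus $\sum_i\mathbf w_{z_i}$ takes at most $m^{2D}$ values, which is at most $n^{\varepsilon/2}$ for large $n$. Restrict $\mathcal R$ to the most frequent one. $\blacksquare$

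## Appendix C: Points That Annihilate Polynomials

The next lemma is a known fact of Cayley–Bacharach type (see [15]). We include a proof.

**Lemma 3.** *Let $X$ be a nonempty finite subset of a real affine space. Suppose that there are nonzero weights $c_x$ with $\sum_{x\in X}c_xF(x)=0$ for all polynomials $F$ of degree at most $s$. Then $|X|\ge s+2$. If moreover $|X|\le2s+1$, then $X$ is collinear.*

*Proof.* If $|X|\le s+1$, a product of at most $s$ affine functions vanishes at all points of $X$ except one, a contradiction.

We prove the second claim by induction. It is vacuous for $s=0$. Let $s\ge1$ and suppose that $X$ is not collinear. Take a line $L$ containing as many points of $X$ as possible. Take an affine function $F_0$ that vanishes on $L$ and nowhere on $X\setminus L$.

With the weights $c_xF_0(x)$, the set $X\setminus L$ satisfies the hypothesis for degree $s-1$, and it has at most $2s-1$ points. It is therefore collinear and has at least $s+1$ points. By the choice of $L$, the set $X\cap L$ also has at least $s+1$ points. This contradicts $|X|\le2s+1$. $\blacksquare$

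## Appendix D: Sets with Many Collisions

Let $\pi_1,\dots,\pi_m$ be linear maps on a vector space such that
$$\sum_j\dim(U\cap\ker\pi_j)\le\kappa\dim U\tag{12}$$
for all subspaces $U$ of dimension at most $r$. A nonempty set $X$ of at most $r$ points is *closed for $j$* if every point of $X$ has the same $\pi_j$-image as another point of $X$. It is *$\alpha$-closed* if it is closed for at least $\alpha\kappa$ indices. Write $\operatorname{rk}X$ for the size of an affine basis of $X$.

Related lower bounds on the size of sets with many collisions appear in discrete tomography [16] and list recovery [17]. We need an upper bound on their rank.

**Lemma 4.** *For each integer $s\ge0$ there is a constant $C_s$, depending only on $s$, such that every $\alpha$-closed set with $\alpha>0$ satisfies $\operatorname{rk}X\le C_s\alpha^{-s}|X|$.*

*Proof.* The case $s=0$ is trivial. Assume the claim for $s$.

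The span $U$ of the differences of an $\alpha$-closed set meets at least $\alpha\kappa$ kernels nontrivially, so (12) gives $\dim U\ge\alpha$. Together with the induction hypothesis, this shows that every $(\alpha/2)$-closed set has at least
$$y_0=(\alpha/2)^{s+1}/C_s$$
points.

Let $X$ be $\alpha$-closed, and let $J$ be the set of indices for which it is closed. Draw $t=\lfloor\alpha/2\rfloor$ indices independently and uniformly from $J$. After each draw, join the points of $X$ that have the same image under the drawn map. Call a connected component *small* if it has fewer than $y_0$ points.

A small component is closed for fewer than $\alpha\kappa/2\le|J|/2$ indices. For every other $j\in J$, one of its points collides with a point outside it. Thus it merges with another component at the next draw with probability at least $1/2$. A small component created by merging contains at least two earlier small components. Each draw therefore multiplies the expected number of small components by at most $3/4$. The final number $Z$ of components satisfies
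$$\mathbb EZ\le|X|\big(1/y_0+(3/4)^t\big).$$

The difference space $U$ of $X$ is spanned by $Z-1$ vectors joining the components, together with the spaces $U\cap\ker\pi_j$ for the drawn indices. By (12), each of these spaces has expected dimension at most $\dim U/\alpha$. Hence $\dim U\le\mathbb EZ-1+\frac12\dim U$, and so
$$\operatorname{rk}X\le2\,\mathbb EZ\le2|X|\Big(C_s(2/\alpha)^{s+1}+(3/4)^{\lfloor\alpha/2\rfloor}\Big)\le C_{s+1}\alpha^{-s-1}|X|.\qquad\blacksquare$$
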